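# Local Samplers for Bayesian Context Trees: Exact Dynamics, Mixing Times and Shattering

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bayesian Context Trees (BCT) posterior on models for a discrete time series can be sampled exactly by a branching process, or approximately by a Markov chain that grows and prunes a tree. We determine how long the second approach takes. First, a continuous-time version of the chain is solved by a time-dependent extension of context tree weighting. For every data set, this gives its relaxation time to within a factor of the maximum depth $D$. For fixed $D$ and positive-ergodic sources, the relaxation time of the standard random walk sampler is then shown to be an explicit power of the sample size $n$. For $D=O(\log n)$ it is at most $n^{O(\log n)}$, whatever the data.

Our main result concerns sources whose conditional log odds ratios are drawn independently and uniformly within an exponentially decaying envelope, with $D$ a sufficiently large multiple of $\log n$. For almost every such source, the mixing time is $n^{(\Gamma+o(1))\log\log n}$ in probability, where $\Gamma>0$ is given explicitly in terms of Rényi entropy rates. The cause is that the posterior shatters into clusters of stretched-exponentially small probability. The same lower bound therefore holds for every sampler that alters a bounded number of paths of the tree at each step, even when it starts in equilibrium.

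## 1 Introduction

Posterior distributions on trees are usually explored by Markov chain Monte Carlo (MCMC), with moves that split a leaf or undo a split. This approach goes back to the work of Chipman et al. (1998) and Denison et al. (1998) on Bayesian CART. For discrete time series it was adopted by Kontoyiannis et al. (2022). Their *Bayesian Context Trees* (BCT) framework builds on the context tree weighting (CTW) algorithm of Willems et al. (1995), and includes a *random walk sampler* and a *jump sampler* for the model posterior.

Papageorgiou and Kontoyiannis (2022) then showed that this posterior is the law of a branching process, so that it can be sampled exactly. They found in a simulation that exact sampling outperforms the random walk sampler. This leaves open whether the gain is a modest factor, or whether the branching process solves in polynomial time a problem that local MCMC cannot. We show that the second alternative holds for typical sources with infinite memory, and we compute the size of the gap.

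Our first contribution, in Section 3, is to extend the branching structure from the posterior to the dynamics. The branching probabilities are the long-time limits of functions that satisfy an exact recursion from the leaves to the root. These functions determine the relaxation time of the continuous-time dynamics to within a factor $D$ (Theorem 3.1). Nothing is assumed about the data or the likelihood at the leaves, so this theorem also applies to dyadic regression trees.

The second contribution is a description of the mixing behaviour as the sample size $n$ grows. For fixed $D$ and positive sources whose counts obey the law of the iterated logarithm, the relaxation time is a power of $n$ that can be read from the limiting model (Theorem 4.1). For $D$ of order $\log n$, the worst case is $n^{\Theta(\log n)}$ (Corollary 3.1 and Proposition 4.1).

The main results are Theorems 4.2 and 4.3. We parametrise stationary sources on $m$ symbols by their conditional log odds ratios, bound those at depth $k$ by $Le^{-ck}$, and put the uniform distribution on the resulting class. Suppose that $(\log n)/(2c)\le D=O(\log n)$. Then, for almost every source, the mixing time of the random walk sampler is, in probability,
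$$
n^{(\Gamma+o(1))\log\log n},\qquad \Gamma=\frac{(m-1)^2\,c}{q\,(2c+H_\infty)^2}.
$$
Here $H_q$ is the Rényi entropy rate of order $q$, and $q$ solves $(1-q)H_q=2cq$. Moreover, the posterior breaks into a stretched-exponential number of clusters. Any local sampler started in equilibrium stays in one of them for this length of time.

The closest earlier work is that of Kim and Ročková (2023) on dyadic Bayesian CART. For signals whose nonzero coefficients are well separated from zero, they prove polynomial mixing under a connectivity condition. They also give a deep isolated signal for which mixing is superpolynomial, and they restore polynomial mixing with moves that attach or remove a whole path, or "twig". In the present setting, slow mixing turns out to be typical, twig moves do not remove it, and the upper and lower bounds match. Ronen et al. (2022) prove an exponential lower bound for regression trees. It is caused by competing splitting variables, which context trees do not have.

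Some of our tools are borrowed. The variance decomposition in Theorem 3.1 is in the spirit of Jerrum et al. (2004), and Theorem 4.1 is an energy-barrier result of the kind studied by Holley and Stroock (1988). The martingale bounds use the method of mixtures (Robbins, 1970). The term "shattering" comes from random constraint satisfaction (Achlioptas and Coja-Oghlan, 2008).

## 2 Bayesian context trees and the random walk sampler

Let $x=x_{-D+1}^n$ take values in $A=\{0,\dots,m-1\}$, $m\ge2$. A *context*, or node, $s$ is a string read backwards from the most recent symbol. Its depth is $|s|$ and its children are $sj$, $j\in A$. A *path* is a sequence of nodes of depth less than $D$, each a child of the previous one. We write $\mathcal T(D)$ for the set of proper $m$-ary trees of depth at most $D$, and $T_o$ for the set of internal nodes of $T$. Throughout,
$$r=(m-1)^2/2,$$
logarithms are natural, and $C$ is a constant that may change from line to line.

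**The posterior.** Let $a_s(i)$ count the occurrences of $i$ after $s$ in $x_1^n$, and let $M_s=\sum_i a_s(i)$. Let $P_{e,s}$ be the integral of $\prod_i\theta(i)^{a_s(i)}$ against the $\mathrm{Dir}(1/2,\dots,1/2)$ prior. Under the model prior, each node of depth less than $D$ is a leaf with a fixed probability $\beta\in(0,1)$. For $|s|<D$, define
$$
P_{w,s}=\beta P_{e,s}+(1-\beta)\prod_jP_{w,sj},\qquad P_{b,s}=\beta P_{e,s}/P_{w,s},
$$
with $P_{w,s}=P_{e,s}$ and $P_{b,s}=1$ at depth $D$. By Proposition 3.2 of Papageorgiou and Kontoyiannis (2022), the posterior $\pi(T|x)$ is the law of the branching process in which each node $s$ that is reached becomes a leaf with probability $P_{b,s}$, independently.

**Split weights.** Splitting a leaf $s$ multiplies the posterior probability by
$$
\omega_s=(1-\beta)\beta^{m-1}\prod_jP_{e,sj}\big/P_{e,s},
$$
with $\beta^{-1}$ in place of $\beta^{m-1}$ when $|s|=D-1$. Thus $\pi(T|x)\propto\prod_{s\in T_o}\omega_s$. The quantity $W_s=1/P_{b,s}$ satisfies
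$$
W_s=1+\omega_s\prod_jW_{sj}, \tag{2.1}
$$
so it is the total weight of all trees rooted at $s$. In particular, $W_s$ is at least the product of the weights along any path starting at $s$.

Let $G_s\ge0$ be $M_s$ times the mutual information of the empirical table $(a_{sj}(i)/M_s)_{j,i}$. When the data come from a stationary law $\mu$, let $J$ and $X$ be the symbols that precede and follow $s$, and put $\gamma_s=n\mu(s)I(X;J|s)$.

**Lemma 2.1.** *(i) For all data, $\log\omega_s\ge G_s-r\log(1+M_s)-C$.*

*(ii) Suppose the joint probabilities of $(J,X)$ given $s$ are at least $\kappa^2>0$. Suppose also that each $a_{sj}(i)$ is within $\zeta\sqrt{n\mu(s)}$ of its mean, where $1\le\zeta\le\kappa^2\sqrt{n\mu(s)}/2$. Then, with constants depending only on $m,\beta,\kappa$,*
$$
|\sqrt{G_s}-\sqrt{\gamma_s}|\le C\zeta,\qquad \log\omega_s=G_s-r\log(n\mu(s))+O(1).
$$

*Proof.* The Krichevsky–Trofimov bounds (Papageorgiou and Kontoyiannis, 2022, Lemma 4.1) give, uniformly in the counts,
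$$
P_{e,s}\asymp(1+M_s)^{-(m-1)/2}\max_\theta\prod_i\theta(i)^{a_s(i)}. \tag{2.2}
$$
Hence
$$\log\omega_s=G_s-\tfrac{m-1}{2}\Big[\sum_j\log(1+M_{sj})-\log(1+M_s)\Big]+O(1).$$
This proves (i) and the second part of (ii).

For the first part, consider $\Phi(y)=\sum_{j,i}y_{ji}\log[y_{ji}y_{++}/(y_{j+}y_{+i})]$. On positive tables it is smooth, nonnegative and homogeneous of degree one. So $|\nabla\Phi|^2\le C\Phi$ on compact convex sets, and $\sqrt\Phi$ is Lipschitz there. Apply this to the table of counts and to its mean, both divided by $n\mu(s)$. $\square$

**The random walk sampler.** The Metropolis–Hastings chain of Kontoyiannis et al. (2022) chooses between growing and pruning with equal probability, when both are possible. It then proposes the move at a uniformly chosen eligible node. Every neighbouring tree is proposed with probability at least $m^{-D}$.

Let $t_{\rm rel}$ be the inverse spectral gap of this chain, and $t_{\rm mix}$ the total variation mixing time of its lazy version. By (2.2), $\min_T\pi(T|x)\ge e^{-C(n+m^D)}$. The standard spectral bounds (Levin and Peres, 2017, Theorems 12.4 and 12.5) therefore give
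$$
(t_{\rm rel}-1)\log2\le t_{\rm mix}\le C(n+m^D)\,t_{\rm rel}. \tag{2.3}
$$

**Continuous-time dynamics.** Let each leaf $s$ of depth less than $D$ be split at rate $\min\{1,\omega_s\}$. Let each node $s$ whose children are all leaves be pruned at rate $\min\{1,1/\omega_s\}$. This chain is reversible, and its Dirichlet form is
$$\mathcal D(f)=\sum\min\{\pi(T|x),\pi(T'|x)\}\,(f(T)-f(T'))^2,$$
where the sum is over unordered pairs of neighbours. Its relaxation time is $\tau=\sup_f\mathrm{Var}(f)/\mathcal D(f)$. Comparing Dirichlet forms edge by edge gives
$$
\tau\le t_{\rm rel}\le m^D\tau. \tag{2.4}
$$

## 3 A branching representation of the dynamics

Apart from Corollary 3.1, this section allows arbitrary positive weights $\omega_s$, with $P_{b,s}=1/W_s$ defined by (2.1).

### 3.1 Time-dependent branching probabilities

Run the continuous-time dynamics on the set $\mathcal T_s$ of trees rooted at $s$. Write $\pi_s$ for its stationary law, $\tau_s$ for its relaxation time, and $o$ for the tree in which $s$ is a leaf. Let $p_s(t)$ be the probability of being at $o$ at time $t$, starting from $o$. Then $p_s(t)$ decreases to $\pi_s(o)=P_{b,s}$. Define
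$$
R_s=\int_0^\infty\frac{p_s(t)-P_{b,s}}{1-P_{b,s}}\,dt,\qquad Q_s(t)=\prod_jp_{sj}(t).
$$
At depth $D$ we set $p_s\equiv1$ and $R_s=\tau_s=0$. Hats denote Laplace transforms.

**Theorem 3.1.** *For every node $s$ with $|s|<D$ and every $z>0$,*
$$
\frac1{\hat p_s(z)}=z+\frac{\omega_s}{\max\{1,\omega_s\}+\hat Q_s(z)}, \tag{3.1}
$$
$$
R_s=\frac{1-P_{b,s}}{\omega_s}\Big(\max\{1,\omega_s\}+\int_0^\infty[Q_s(t)-Q_s(\infty)]\,dt\Big). \tag{3.2}
$$
*Moreover, $\tau_s\le\tau$ for all $s$, and*
$$
\max_sR_s\le\tau\le D\max_sR_s. \tag{3.3}
$$

Dividing (3.1) by $z$ and letting $z\to0$ recovers (2.1). So CTW is the long-time limit of this recursion.

*Proof.* The set $\mathcal T_s$ is the disjoint union of $\{o\}$ and $\prod_j\mathcal T_{sj}$. On the second part the $m$ subtrees move independently. The two parts are joined by a single edge, from $o$ to $o'=(o,\dots,o)$. Its rates are $k=\min\{1,1/\omega_s\}$ towards $o$ and $\omega_sk$ away from $o$.

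Let $\varphi(z)$ be the Laplace transform of the law of the time to reach $o$ from $o'$. Run the product chain from $o'$, and place marks at rate $k$ while it is at $o'$. The marks form a renewal process whose gaps have this law, so $k\hat Q_s=\varphi/(1-\varphi)$. Conditioning on the first jump from $o$ gives $1/\hat p_s=z+\omega_sk(1-\varphi)$. Together these give (3.1).

Write $P=P_{b,s}$ and $Q=Q_s(\infty)$, let $I$ be the integral in (3.2), and put $B=\max\{1,\omega_s\}+I$. By (2.1), $P/Q=(1-P)/\omega_s$. Substituting $\hat Q_s(z)=Q/z+I+o(1)$ into (3.1), we find that
$$\hat p_s(z)=P/z+(1-P)^2B/\omega_s+o(1),\qquad z\to0.$$
This is (3.2).

Now let primes refer to the product chain, whose relaxation time is $\tau'=\max_j\tau_{sj}$. For any $f$ on $\mathcal T_s$,
$$
\frac{\mathrm{Var}(f)}{1-P}=\mathrm{Var}'(f)+P\,(f(o)-\pi'f)^2,
$$
$$
\frac{\mathcal D(f)}{1-P}=\mathcal D'(f)+\frac{Q}{\max\{1,\omega_s\}}(f(o)-f(o'))^2 .
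$$
Taking $f(o)=f(o')$ shows that $\tau_s\ge\tau'$. Hence $\tau_s\le\tau$ for every $s$. Also $R_s\le\tau_s$, because the integrand defining $R_s$ is at most $e^{-t/\tau_s}$.

For the upper bound, let $\phi_i$ be the nonconstant orthonormal eigenfunctions of the product chain, with eigenvalues $-\nu_i$. By Cauchy–Schwarz,
$$
(f(o')-\pi'f)^2\le\mathcal D'(f)\sum_i\phi_i(o')^2/\nu_i=\mathcal D'(f)\,I/Q .
$$
A second application gives $(f(o)-\pi'f)^2\le(B/Q)\,\mathcal D(f)/(1-P)$. Therefore $\tau_s\le\tau'+PB/Q=\tau'+R_s$. Iterating from the root proves (3.3). $\square$

### 3.2 Bounds for arbitrary data

Since $Q_s(t)-Q_s(\infty)\le\sum_j[p_{sj}(t)-P_{b,sj}]$, equation (3.2) implies
$$
R_s\le\frac{1-P_{b,s}}{\omega_s}\Big(\max\{1,\omega_s\}+\sum_j(1-P_{b,sj})R_{sj}\Big). \tag{3.4}
$$
Let $\Omega=\max_s\max\{1,1/\omega_s\}$. Define the *escape cost* $E_s$ as the minimum of $\prod_i\max\{1,1/\omega_{s_i}\}$ over paths $s=s_0,\dots,s_d$ with $\prod_i\omega_{s_i}\ge8D$. If there is no such path, set $E_s=\infty$.

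**Lemma 3.1.** *(i) For every $s$,*
$$R_s\le m^D\Omega^2\max\prod_u\frac{(1-P_{b,u})^2}{\omega_u},$$
*where the product is over the nodes of a path, and the maximum is over paths, possibly empty, that start at a child of $s$.*

*(ii) $\tau\le\max_s\min\{DR_s,\ 33D^3E_s\}$.*

*(iii) Let $1\le d<D-|s|$. Suppose $P_{b,s}\le1/4$, and $\omega_{sv}\le\epsilon\le1/(4em)$ for all $|v|<d$. Then $\tau\ge(2em\epsilon)^{-d}/(4m)$.*

*Proof.* (i) Iterating (3.4) gives a sum over the at most $m^D$ paths starting at $s$. The first and last nodes of a path each contribute at most $\Omega$. Every other node $u$ contributes $(1-P_{b,u})^2/\omega_u$.

(ii) Let $s$ maximise $R_s$, so that $\tau\le DR_s$, and suppose $E_s<\infty$. Split the nodes of a minimising path in order. This leads from $o$ to a tree $T^*$ with $\pi_s(T^*)\ge8DP_{b,s}$, along at most $D$ edges of conductance at least $P_{b,s}/E_s$.

Let $h_t$ be the density with respect to $\pi_s$ of the chain started at $o$. Then $P_{b,s}h_t(o)=p_s(t)$ and $P_{b,s}h_t(T^*)\le1/(8D)$. The spectral expansion and the inequality $\nu e^{-\nu t}\le1/t$ give $\mathcal D(h_t)\le h_t(o)/t$. So, by Cauchy–Schwarz along these edges,
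$$
\big(p_s(t)-1/(8D)\big)_+^2\le DE_s\,p_s(t)/t .
$$
At $t=16D^2E_s$ this forces $p_s(t)\le1/(4D)$, and in particular $P_{b,s}\le1/4$. Splitting the integral defining $R_s$ at $t$,
$$R_s\le\tfrac43\big(t+\tau p_s(t)\big)\le22D^2E_s+\tau/(3D).$$
Combining this with $\tau\le DR_s$ gives $\tau\le33D^3E_s$.

(iii) Let $F\subset\mathcal T_s$ consist of the trees with no internal node $d$ levels below $s$. There are at most $\binom{mi}{i}\le(em)^i$ trees with $i$ internal nodes. Hence $P_{b,s}\le\pi_s(F)\le2P_{b,s}\le1/2$, and $\mathrm{Var}(1_F)\ge P_{b,s}/2$. A tree with $i$ internal nodes can leave $F$ only if $i\ge d$, and then at rate at most $mi$. Therefore
$$\mathcal D(1_F)\le P_{b,s}\sum_{i\ge d}mi\,(em\epsilon)^i\le2mP_{b,s}(2em\epsilon)^d.$$
The claim follows since $\tau\ge\tau_s$. $\square$

**Corollary 3.1.** *For every time series and every $D\geq 1$, $t_{\rm rel}\le(Cn^r)^D$. In particular, if $D=O(\log n)$ then $t_{\rm mix}\le n^{O(\log n)}$.*

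*Proof.* By (3.4), $R_s\le\Omega(1+m\max_jR_{sj})$, so $R_s\le(m\Omega)^D$. Lemma 2.1(i) gives $\Omega\le Cn^r$. Now apply (3.3), (2.4) and (2.3). $\square$

## 4 Mixing times

### 4.1 Fixed maximum depth

For $|s|<D$, let $d(s)$ be the smallest $|v|$ such that $|sv|<D$ and $I(X;J|sv)>0$. Set $d(s)=\infty$ if there is no such $v$. The nodes with $d(s)<\infty$ are the internal nodes of the limiting model $T_\infty$ of Papageorgiou and Kontoyiannis (2022). Let $d^*$ be the largest finite value of $d(s)$, or zero if there is none.

**Theorem 4.1.** *Fix $D$. Suppose the stationary source gives positive probability to every block of length $D+1$, and the counts of these blocks are a.s. within $O(\sqrt{n\log\log n})$ of their means. Then*
$$
t_{\rm rel}=n^{rd^*+o(1)}\quad\text{a.s.}
$$

The assumptions hold for every positive-ergodic variable-memory chain.

*Proof.* By Lemma 2.1(ii), $\omega_s=n^{-r+o(1)}$ when $I(X;J|s)=0$, and $\omega_s$ grows exponentially otherwise. If $d(s)<\infty$, it follows that $E_s\le n^{rd(s)+o(1)}$ and $P_{b,s}\to0$. If $d(s)=\infty$, then (2.1) gives $W_u\to1$ and $(1-P_{b,u})/\omega_u\to1$ for $u=s$ and all its descendants of depth less than $D$. In that case $R_s=O(1)$ by (3.4).

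Lemma 3.1(ii) and (2.4) now give the upper bound. The lower bound is trivial if $d^*=0$. Otherwise it follows from Lemma 3.1(iii), applied at a node with $d(s)=d^*$. $\square$

For example, take a positive chain on six symbols that depends on its past through $X_{n-3}$ alone. For $D\ge3$ it has $d^*=2$, so $t_{\rm rel}=n^{25+o(1)}$.

### 4.2 Sources with infinite memory

The *conditional log odds ratios* of a stationary law $\mu$ with full support are
$$
\psi_s(j,i)=\log\frac{\mu(i|sj)\,\mu(0|s0)}{\mu(0|sj)\,\mu(i|s0)},\qquad 1\le i,j\le m-1 .
$$
Like the partial autocorrelations of a Gaussian process, they are free parameters. Any positive one-symbol marginal and any arrays $\{\psi_s\}$ define exactly one such law; see Section A of the supplementary material.

Fix the marginal, fix $c,L>0$, and let $\rho=e^{-c}$. Let $\mathcal S(c,L)$ be the class of sources with
$$
\psi_s=\rho^{|s|}\xi_s,\qquad|\xi_s|\le L\quad\text{for all }s,
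$$
where $|\xi_s|$ is the maximum norm. Consider any source whose transition probabilities are bounded below, and vary by $O(e^{-ck})$ given the last $k$ symbols. It belongs to a class of this form. **Almost every source** will refer to the law under which the $\xi_s$ are independent and uniform on $[-L,L]^{(m-1)^2}$.

Let
$$H_\infty=-\lim_k k^{-1}\log\max_{|s|=k}\mu(s),\qquad (1-q)H_q=\lim_k k^{-1}\log\sum_{|s|=k}\mu(s)^q.$$
From now on, $q\in(0,1)$ is the unique root of $(1-q)H_q=2cq$, and $\Gamma$ is as in the Introduction. We assume
$$
(\log n)/(2c)\le D=O(\log n). \tag{4.1}
$$
Constants may depend on the class, on $\beta$ and on the implied constant in (4.1). Statements about $n$ are for $n$ large. Define
$$
\sigma(s)=\mu(s)\rho^{2|s|},\qquad S_s=\frac{n\sigma(s)}{\log n},\qquad\mathcal N(y)=\#\{s:\sigma(s)\ge1/y\}.
$$
The quantity $S_s$ compares the largest possible evidence for splitting $s$ with the penalty for doing so. It decreases along every path. Finally, put
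$$
l_n=\frac{\log n}{2c+H_\infty},\qquad k_n=\frac{\log\log n}{q(2c+H_\infty)},\qquad\text{so that}\quad2rc\,l_nk_n=\Gamma\log n\log\log n. \tag{4.2}
$$

The next two lemmas are proved in Section A of the supplementary material. Let $\mathcal F_l$ be the $\sigma$-algebra generated by $\{\xi_s:|s|<l\}$, and let $g$ be the conditional law of the next symbol given the infinite past.

**Lemma 4.1.** *There is $\kappa>0$ such that the following hold uniformly over $\mathcal S(c,L)$.*

*(i) The probabilities of blocks of length at most $l+1$ are $\mathcal F_l$-measurable.*

*(ii) Both $\mu(i|s)$ and $\mu(sj)/\mu(s)$ lie in $[\kappa,1-\kappa]$, and $\mu(sv)\asymp\mu(s)\mu(v)$. On pasts with context $s$, $|\log(g(i|\cdot)/\mu(i|s))|\le C\rho^{|s|}$.*

*(iii) $\gamma_s\asymp n\sigma(s)|\xi_s|^2$. Given $\mathcal F_{|s|}$, $\sqrt{\gamma_s}$ is a Lipschitz function of $\xi_s$, with constant $C\sqrt{n\sigma(s)}$.*

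*(iv) $\max_{|v|=k}\sigma(v)\asymp e^{-(2c+H_\infty)k}$, and $y^q/C\le\mathcal N(y)\le Cy^q\log y$ for $y\ge2$.*

**Lemma 4.2.** *Let $\chi_s=1+\mu(s)\log^2n$. For $|s|\le D$, $i\in A$ and $t\ge1$,*
$$
\mathbb P\Big(|a_s(i)-\mathbb Ea_s(i)|>C\chi_s\big(\sqrt{n\mu(s)t}+t\big)\Big)\le8e^{-t}.
$$

Let $\mathcal E$ be the event that all counts satisfy this deviation bound with $t$ a large multiple of $\log n$. Then $\mathbb P(\mathcal E)\to1$. Put $\ell=\exp\{(\log\log n)^2\}$, and call $s$ *frequent* if $n\mu(s)\ge\ell$. We use the following facts repeatedly.

- On $\mathcal E$, $M_s\le C(n\mu(s)+\log n)$ for all $s$.
- On $\mathcal E$, Lemma 2.1(ii) applies at frequent nodes, with $\zeta=C\chi_s\sqrt{\log n}$. At depths of order $\log n$ we have $\chi_s\le2$.
- Nodes with $S_s\ge1$ have depth at most $l_n+C$. They and their descendants within $O(\log\log n)$ levels are frequent and have depth less than $D$.

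We first show that the bound of Corollary 3.1 is attained within the class.

**Proposition 4.1.** *Under (4.1), some source in $\mathcal S(c,L)$ has $t_{\rm rel}\ge n^{(\log n)/C}$ with probability tending to one.*

*Proof.* Take $|\xi_s|=L$ when $|s|$ is a power of two, and $\xi_s=0$ otherwise. Let $l$ be the largest power of two not exceeding $a\log n$, for a small constant $a>0$. Apply Lemma 4.2 with $t=2a\log m\log n$ to all nodes of depth between $l/2$ and $l+1$.

By Lemma 2.1(ii), with probability tending to one, $\omega_s\le n^{-r/2}$ for $l/2<|s|<l$, and $\omega_s\ge e^{\sqrt n}$ for $|s|=l$. So Lemma 3.1(iii) applies at depth $l/2+1$, with $d=l/2-1$. $\square$

### 4.3 The mixing time for almost every source

**Theorem 4.2.** *Assume (4.1) and let $\beta\in(0,1)$. For almost every source in $\mathcal S(c,L)$,*
$$
\frac{\log t_{\rm mix}}{\log n\,\log\log n}\longrightarrow\Gamma=\frac{(m-1)^2c}{q(2c+H_\infty)^2}\qquad\text{in probability.}
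$$
*The same holds for $t_{\rm rel}$.*

*Proof.* By (2.3) and (2.4), the three times $\tau$, $t_{\rm rel}$ and $t_{\rm mix}$ agree up to polynomial factors. The lower bound is derived from Theorem 4.3 in Section 4.4.

For the upper bound, fix a rational $\delta\in(0,1/4)$ and put $S^*=(\log n)^{(1+3\delta)/q}$. We apply Lemma 3.1(ii). For nodes with $S_s\ge S^*$, Lemma 4.3 below bounds $E_s$.

For nodes with $S_s<S^*$ we bound $R_s$ by Lemma 3.1(i). By Lemma 4.1(ii) and (iv), a path below $s$ has at most $(1+3\delta)k_n+C$ nodes $u$ with $S_u>1$. On $\mathcal E$, each of them has $\log M_u\le2cl_n+O(\log\log n)$, and contributes at most $1/\omega_u\le CM_u^r$. The rest of the path contributes at most $n^C$, by Lemma 4.4 below.

By (4.2), we conclude that $\log\tau\le(\Gamma+C\delta)\log n\log\log n$ with probability tending to one. $\square$

**Lemma 4.3.** *For almost every source and all large $n$, the following holds on $\mathcal E$. Every node with $S_s\ge S^*$ satisfies*
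$$
\log E_s\le(\Gamma+C\delta)\log n\log\log n,\qquad P_{b,s}\le\exp\{-(\log n)^{1+\delta/2}\}.
$$

*Proof.* We find a short path from $s$ to a node with large evidence. There are only polynomially many nodes $s$ to consider.

Suppose first that $S_s\ge n^\delta$. The probability that $|\xi_u|<n^{-\delta/4}$ at all the nodes $u=s,s0,\dots,s0^{k_0-1}$ is $O(n^{-k_0\delta/4})$. Choose the constant $k_0$ large. By Borel–Cantelli, eventually every such $s$ has one of these nodes with $\gamma_u\ge n^{\delta/2}/C$. On $\mathcal E$ the same lower bound holds for $G_u$. Lemma 2.1(i), applied along the path from $s$ to $u$, gives $E_s\le n^{O(1)}$ and the bound on $P_{b,s}$.

Now suppose that $S^*\le S_s<n^\delta$. Then $|s|\asymp\log n$. Let $\mathcal V$ consist of the $\lceil(\log n)^{1+\delta}\rceil$ strings $v$ with the largest $\sigma(v)$, breaking ties in a fixed order. By Lemma 4.1(iv), they satisfy
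$$\sigma(v)\ge(\log n)^{-(1+2\delta)/q},\qquad |v|\le(1+2\delta)k_n+C.$$
So $\mathcal V$ is determined by the first $O(\log\log n)$ levels of coefficients, and is independent of the coefficients at $s$ and below. The probability that $|\xi_{sv}|<L/2$ for all $v\in\mathcal V$ is therefore at most $2^{-|\mathcal V|}$.

By Borel–Cantelli, eventually every such $s$ has some $v\in\mathcal V$ with $|\xi_{sv}|\ge L/2$. Since $S_{sv}\ge(\log n)^\delta/C$, on $\mathcal E$ we get $G_{sv}\ge(\log n)^{1+\delta}/C$. Each node $u$ on the path from $s$ to $sv$ has
$$
\log\omega_u\ge G_u-r\log(1+M_s)-C\ge G_u-r(\delta\log n+2cl_n)-O(\log\log n).
$$
Summing along the path and using (4.2) gives both claims. $\square$

**Lemma 4.4.** *For every source in $\mathcal S(c,L)$, with probability tending to one, every path $u_0,\dots,u_d$ with $S_{u_0}\le1$ satisfies*
$$\prod_{i=0}^d\frac{(1-P_{b,u_i})^2}{\omega_{u_i}}\le n^C.$$

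Lemma 4.4 says that noise in the deep part of the tree creates only polynomial obstacles. Its proof is in Section B of the supplementary material.

### 4.4 Shattering of the posterior

**Theorem 4.3.** *Assume (4.1) and let $\beta\in(0,1)$. For almost every source in $\mathcal S(c,L)$ and every $\delta>0$, there is $\epsilon>0$ with the following property. With probability tending to one, $\mathcal T(D)$ can be partitioned into a set $\mathcal B$ and clusters $\mathcal C_1,\mathcal C_2,\dots$ such that:*

*(a) $\pi(\mathcal B|x)\le n^{-(\Gamma-\delta)\log\log n}$;*

*(b) $\pi(\mathcal C_i|x)\le\exp(-n^\epsilon)$ for every $i$;*

*(c) if $T$ and $T'$ lie in different clusters, then $T_o\,\triangle\,T_o'$ cannot be covered by $(\log n)^\epsilon$ paths.*

*Proof.* It suffices to prove this for small rational $\delta$, with $C\delta$ in place of $\delta$ in (a). We find many *traps*. A trap has a stem of costly splits, followed by a crown of slightly favourable splits that almost exactly repay the cost.

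*Step 1: The shape of a trap.* Let $y$ be the largest integer with $\mathcal N(y)\le(\log n)^{1-\delta}$. Let $v$ be the first, in a fixed order, of the longest strings with $\sigma(v)\ge y^{\delta-1}$, and put $k=|v|$. These are determined by the first $O(\log\log n)$ levels of coefficients. By Lemma 4.1(iv),
$$
y=(\log n)^{(1-\delta)/q+o(1)}\ge\sqrt{\log n},\qquad k\sim(1-\delta)^2k_n .
$$
Choose $\eta>0$ with $(\kappa\rho^2)^\eta\ge e^{-\delta/4}$ and $m^\eta\le e^{1/8}$. Put $h=\lfloor\eta\log\log n\rfloor$ and $K=(m^h-1)/(m-1)\le(\log n)^{1/8}$.

The *candidates* at depth $l$ are the nodes in
$$\mathcal U_l=\{u:|u|=l,\ \kappa\rho^2y<S_u\le y\}.$$
This set is $\mathcal F_l$-measurable, and it is empty unless $l\asymp\log n$. The *stem* of $u$ consists of the $k$ nodes $u0v'$ with $v'$ a proper prefix of $v$. The *crown* consists of the $K$ nodes $u0vw$ with $|w|<h$. All these nodes have $S_s\ge(\log n)^{\delta/4}/C$.

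With $b=2rcl$, call $u$ a trap if:

1. $|\xi_u|\ge L/2$;
2. $\gamma_s\le(\log n)^{3/4}$ on the stem;
3. $|\gamma_s-b-kb/K|\le(\log n)^{3/4}$ on the crown;
4. $\gamma_s\le b/2$ at all other descendants of $u0$.

*Step 2: There are many candidates at a large depth.* Let $z$ maximise $\sigma$ among strings of length $\lceil(\log n)/c\rceil$. By Lemma 4.1(ii) and (iv), its prefix of length $i$ has $\sigma\asymp e^{-(2c+H_\infty)i}$.

Every string $u_1$ of length $\lceil\eta\log n\rceil$ has $\sigma(u_1)\ge n^{-\delta/4}/C$. Extend it along $z$ until $S\le y$ for the first time. This gives a candidate of depth at least $(1-\delta)l_n$, and different strings $u_1$ give different candidates. There are only $O(\log n)$ possible depths. So, for small $\epsilon>0$, some $l\ge(1-\delta)l_n$ has $|\mathcal U_l|\ge n^{4\epsilon}$.

*Step 3: Many candidates are traps.* Fix a deterministic $l$, and condition on $\mathcal F_l$ on the event $|\mathcal U_l|\ge n^{4\epsilon}$. Reveal the remaining coefficients one level at a time.

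By Lemma 4.1(iii), condition 4 holds automatically when $S_s\le1/C$. For each candidate, this leaves at most $\mathcal N(Cy)\le(\log n)^{1-\delta+o(1)}$ constrained nodes, within $O(\log\log n)$ levels.

Given $\mathcal F_{|s|}$, each constraint holds with probability at least $(\log n)^{-C}$. For conditions 2 and 4, it is enough that $\xi_s$ lie in a small ball around zero. For condition 3, note that $\gamma_s$ vanishes at $\xi_s=0$ and exceeds the target value when $|\xi_s|=L/2$. So it takes the target value in between. The Lipschitz bound then gives a ball of radius $(\log n)^{-C}$ on which the condition holds.

At each level, therefore, the surviving candidates pass independently, with probability at least $p=\exp\{-(\log n)^{1-\delta/2}\}$. By the Chernoff bound, a fraction at least $p/2$ passes at every level, except with total probability at most $\exp(-n^\epsilon)$. This leaves $n^{4\epsilon-o(1)}$ traps.

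Sum the failure probabilities over $l$ and $n$, and use Step 2. For almost every source and all large $n$, there are at least $n^{3\epsilon}$ traps at a common depth $l\ge(1-\delta)l_n$. Fix such a source.

*Step 4: Most traps survive the noise in the data.* Choose $l'=l+O(\log\log n)$ so that every descendant $s$ of a trap at depth $l'$ has $n\sigma(s)\le1$. By Lemma B.1, on $\mathcal E$ each such node satisfies
$$W_s\le(\log n)^{C}U_sV_s,$$
where $U_s$ and $V_s$ are nonnegative with mean at most one.

Call a trap *good* if two conditions hold. First, $U_s,V_s\le\ell$ at all its descendants of depth $l'$. Second, all counts below it, down to depth $l'$, satisfy the deviation bound of Lemma 4.2 with $t=\log\ell$. Only $(\log n)^{O(1)}$ nodes are involved, so each trap is good with probability $1-o(1)$, uniformly. By Markov's inequality, with probability tending to one, $\mathcal E$ holds and at least $n^{2\epsilon}$ traps are good.

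Consider $u0$ and its descendants of depth less than $l'$ in a good trap. They have $r\log(n\mu(s))=b+O(\log\log n)$ and $\gamma_s=O(\log n)$. Lemma 2.1(ii), with $\zeta=C\log\log n$, gives
$$
\log\omega_s=\begin{cases}-b+O((\log n)^{3/4})&\text{on the stem,}\\[2pt] kb/K+O((\log n)^{3/4})&\text{on the crown,}\end{cases} \tag{4.3}
$$
and $\omega_s\le e^{-b/3}$ elsewhere. At depth $l'$ we have $W_s\le\ell^3$. Working upwards with (2.1), it follows that $W_s\le2$ at all these nodes outside the stem and crown.

*Step 5: The posterior within a good trap.* Condition on $u\in T_o$. Let $I$ be the set of stem and crown nodes that are internal in $T$. Suppose it contains $i$ stem nodes and $n_u$ crown nodes.

The posterior probability of $I$ is proportional to $\prod_{s\in I}\omega_s$, times the product of $W_s$ over the children of $I$ outside the stem and crown. By (4.3), this weight is
$$
\exp\{-ib+n_ukb/K+o(\log n)\}.
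$$
If $n_u>0$ then $i=k$. So every weight is at most $n^{o(1)}$, while the empty and the full set both have weight at least $n^{-o(1)}$. There are at most $2^{k+K}=n^{o(1)}$ sets $I$. Hence the events $\{n_u=0\}$ and $\{n_u=K\}$ each have conditional probability at least $n^{-o(1)}$, and
$$
\pi(0<n_u\le\delta K\,|\,x)\le\exp\{-(1-\delta)kb+o(\log n)\}\le n^{-(\Gamma-C\delta)\log\log n}. \tag{4.4}
$$

*Step 6: The partition.* Let $\mathcal B$ consist of the trees in which some good trap $u$ has $u\notin T_o$ or $0<n_u\le\delta K$.

The probability that $u\notin T_o$ is at most the sum of $P_{b,s}$ over $u$ and its ancestors. If $S_s\ge S^*$, then $P_{b,s}\le\exp\{-(\log n)^{1+\delta/2}\}$ by Lemma 4.3. Otherwise the path from $s$ to $u$ has $O(\log\log n)$ nodes, and $G_u\ge(\log n)^{3/2}/C$ by condition 1. The same bound then follows from Lemma 2.1(i). Together with (4.4), a union bound over the polynomially many traps proves (a).

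Group the remaining trees according to the set of good traps with $n_u=0$. Given that all good traps are internal, the subtrees below them are independent, by the branching process representation. Each cluster therefore has probability at most $(1-n^{-o(1)})^{n^{2\epsilon}}$, which proves (b).

Finally, trees in different clusters differ in more than $\delta K$ nodes of some crown, and a path contains at most $h$ of these. For small $\epsilon$ we have $\delta K/h>(\log n)^\epsilon$, which proves (c). $\square$

*Proof of the lower bound in Theorem 4.2.* By (a) and (b), some union $F$ of clusters has posterior probability between $1/3$ and $2/3$. By (c), the random walk sampler can leave $F$ only by entering $\mathcal B$. Using $1_F$ as a test function gives $t_{\rm rel}\ge2/(9\pi(\mathcal B|x))$. $\square$

Call a Markov chain with invariant law $\pi(T|x)$ a *local sampler* if each step does one of two things. It may change $T_o$ within at most $(\log n)^{o(1)}$ paths. Or it may land in a list of at most $\exp(n^{o(1)})$ trees, computed in advance from the data. Reversibility is not required. The definition covers the random walk sampler, twig moves, their locally informed versions, and the jump sampler with polynomially many target models.

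**Corollary 4.1.** *Under the assumptions of Theorem 4.3, for almost every source and every $\delta>0$ there is $\epsilon>0$ with the following property. With probability tending to one, a local sampler started from $\pi(T|x)$ stays in a single cluster, of posterior probability at most $\exp(-n^\epsilon)$, for $n^{(\Gamma-\delta)\log\log n}$ steps.*

*Proof.* Apply Theorem 4.3 with $\delta/2$. By stationarity, (a) and (b), the probability of visiting $\mathcal B$ or the list during these steps tends to zero. Without such a visit, (c) prevents a change of cluster. $\square$

## 5 Concluding remarks

Under (4.1), the branching process produces exact posterior samples in time polynomial in $n$. For almost every source in $\mathcal S(c,L)$, no local sampler mixes in polynomial time. Among local samplers, the plain random walk already attains the best leading exponent, and that exponent depends neither on $\beta$ nor on the choice of $D$ within (4.1).

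The lower bounds concern exploration of the model space, from an equilibrium or worst-case start. They do not treat a specified start, such as the most probable tree. The traps also lie at rarely visited contexts, so MCMC estimates of smooth functionals such as the entropy rate may be accurate much sooner. Determining the time needed for such functionals is a natural next problem.

# Supplementary material

## A Sources and counts

### A.1 The parametrisation, and proof of Lemma 4.1

Suppose a positive, shift-consistent law on blocks of length $l+1$ is given. For each $|s|=l$, it fixes both marginals of the table of $(J,X)$ given $s$. By Sinkhorn (1967), a positive matrix has exactly one rescaling of rows and columns with prescribed positive marginals. So exactly one table has these marginals and log odds ratios $\psi_s$. This extends the law consistently to blocks of length $l+2$. Induction and Kolmogorov's theorem give the parametrisation, and also (i).

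(ii) All odds ratios of the table at $s$ are at most $e^{4|\psi_s|}$. For any $j,j'$, some $i'$ has $\mu(i'|sj)\le\mu(i'|sj')$. Hence $\mu(i|sj)\le e^{4|\psi_s|}\mu(i|sj')$ for every $i$, and so
$$|\log(\mu(i|sj)/\mu(i|s))|\le4L\rho^{|s|}.$$
Summing over depths bounds $\mu(i|s)$ below, and shows that $g$ exists and satisfies the stated estimate. The same argument in reversed time bounds $\mu(sj)/\mu(s)$ below. Finally, $\mu(sv)/(\mu(s)\mu(v))$ is a product of ratios of conditional probabilities whose contexts share $0,1,\dots,|s|-1$ symbols. Its logarithm is at most $C\sum_k\rho^k$ in absolute value.

(iii) The marginals and log odds ratios are the mixed coordinates of a regular exponential family, so they parametrise positive tables diffeomorphically. By (ii), they range over a compact set. The table at $s$ is therefore Lipschitz in $\psi_s$, and its distance from the product of its marginals is of order $|\psi_s|$. Hence $I(X;J|s)\asymp|\psi_s|^2$. The Lipschitz claim follows from the Lipschitz property of $\sqrt\Phi$, shown in the proof of Lemma 2.1.

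(iv) By (ii), the sequences $\max_{|v|=k}\sigma(v)$ and $\sum_{|v|=k}\sigma(v)^q$ are multiplicative in $k$ up to constant factors. Fekete's lemma gives the first claim, and also $\sum_{|v|=k}\sigma(v)^q\asymp1$. Strings with $\sigma\ge1/y$ have length $O(\log y)$, so $\mathcal N(y)\le Cy^q\log y$.

These strings are the internal nodes of a tree with at most $m\mathcal N(y)$ leaves, each with $\sigma<1/y$. Grouping the strings of a large length $k$ by the leaf they extend, we get
$$1\le C\sum_{\text{leaves }w}\sigma(w)^q\le C\mathcal N(y)y^{-q}.\qquad\square$$

### A.2 Proof of Lemma 4.2

Divide $\{1,\dots,n\}$ into intervals of length $B=\lceil\log^2n\rceil$, the last possibly shorter. Let $Y$ be the contribution of one interval to $a_s(i)$.

Given the past up to one occurrence, the probability of another $k$ steps later is at most $(1-\kappa)^k$ for $k\le|s|$, and at most $C\mu(s)$ otherwise. Hence $\mathbb E\binom Yj\le B\mu(s)(C\chi_s)^{j-1}$ for $j\ge1$. When $|z|\chi_s$ is less than a small constant, it follows that
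$$
\mathbb Ee^{zY}=\sum_{j\geq 0}(e^z-1)^j\,\mathbb E\binom Yj\le\exp\{z\mathbb EY+C\chi_sz^2B\mu(s)\}.
$$

By Lemma 4.1(ii), $\mu$ is the Gibbs measure of a Hölder potential. Such measures are exponentially $\psi$-mixing (Bowen, 1975, Chapter 1). That is, past and future events separated by $k$ steps satisfy
$$|\mu(F\cap F')-\mu(F)\mu(F')|\le C\vartheta^k\mu(F)\mu(F')$$
for some $\vartheta<1$. Since $D=O(\log n)$, the contributions of the odd intervals have joint density at most 2 with respect to the product of their laws. The same holds for the even intervals. Applying the Chernoff bound to both tails of both sums proves the lemma. $\square$

## B Proof of Lemma 4.4

Let $P_{*,s}$ be the product of $g(X_t|X_{-\infty}^{t-1})$ over the times $1\le t\le n$ that have context $s$. Then $P_{*,s}=\prod_jP_{*,sj}$.

Call a random variable an *$s$-variable* if it is the value at time $n$ of a nonnegative supermartingale that starts at one and changes only at times with context $s$. Such variables have mean at most one, and they are closed under mixtures.

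They are also closed under products, in the following sense. Take nodes $v$ equal to or below $s$, none an ancestor of another, and one $v$-variable for each. Their product is an $s$-variable, since at each time at most one factor changes, and which one is predictable. In particular, $P_{e,s}/P_{*,s}$ and $P_{w,s}/P_{*,s}$ are $s$-variables.

**Lemma B.1.** *There are $s$-variables $U_s$ and $V_s$ such that, for all $s$,*
$$
P_{*,s}/P_{e,s}\le C(1+M_s)^{(m-1)/2}\exp\{CM_s\rho^{2|s|}\}\,U_s, \tag{B.1}
$$
*and, on $\mathcal E$, for all frequent $s$,*
$$
P_{w,s}/P_{*,s}\le(\log n)^CM_s^{-(m-1)/2}\,V_s. \tag{B.2}
$$

*Proof.* At a time with context $s$, the conditional mean of $g(X_t|\cdot)/\mu(X_t|s)$ is
$$1+\sum_i\frac{(g(i|\cdot)-\mu(i|s))^2}{\mu(i|s)}\le\exp\{C\rho^{2|s|}\}.$$
Let $U_s$ be the product of these ratios, multiplied by $\exp\{-CM_s\rho^{2|s|}\}$. Then (B.1) follows from (2.2), by taking $\theta=\mu(\cdot|s)$.

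For (B.2), expand the CTW recursion through $h'=\lceil2\log\log n\rceil$ levels, stopping at depth $D$ if it is reached. This writes $P_{w,s}/P_{*,s}$ as a mixture of products of factors $P_{e,v}/P_{*,v}$ and $P_{w,v}/P_{*,v}$. Every product contains a factor of the first kind, except possibly the one for the complete tree. That one has coefficient at most $(1-\beta)^{2^{h'-1}}\le n^{-m}$.

In each of the other products, select one factor $P_{e,v}/P_{*,v}$. On $\mathcal E$ we have $M_v\asymp n\mu(v)\ge M_s(\log n)^{-C}$. Also, $a_v/M_v$ lies in a ball around $\mu(\cdot|v)$ of radius $(\log n)^C/\sqrt{n\mu(v)}=o(1)$.

Cover this ball by a deterministic grid of probability vectors with mesh $1/\sqrt{n\mu(v)}$. The grid has $(\log n)^{O(1)}$ points, and the likelihood at the point nearest to $a_v/M_v$ is within a constant factor of the maximum. Let $Y_v$ be the average over the grid of $\prod_i\theta(i)^{a_v(i)}/P_{*,v}$. This is a $v$-variable, and by (2.2),
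$$P_{e,v}/P_{*,v}\le(\log n)^CM_s^{-(m-1)/2}\,Y_v.$$

Replace each selected factor by $Y_v$. Let $V_s$ be the average of the resulting mixture and the exceptional product, or the mixture alone if there is no exceptional product. Then $V_s$ is an $s$-variable satisfying (B.2). $\square$

**Proof of Lemma 4.4.** Let $\partial$ be the set of children of nodes of the path that are not themselves on it. By (2.1), $1-P_{b,u}=\omega_u\prod_jW_{uj}/W_u$. The product of these terms telescopes. Using $W_{u_0}\ge1$ and $\prod_{v\in\partial}P_{*,v}=P_{*,u_0}$, we obtain
$$
\prod_i\frac{(1-P_{b,u_i})^2}{\omega_{u_i}}\le\prod_i\omega_{u_i}\prod_{v\in\partial}W_v^2\le C^D\,\frac{P_{*,u_0}}{P_{e,u_0}}\prod_{v\in\partial}\Big(\frac{P_{w,v}}{P_{*,v}}\Big)^2\frac{P_{*,v}}{P_{e,v}} .
$$
Apply Lemma B.1, taking $V_v=P_{w,v}/P_{*,v}$ when $v$ is not frequent. Clearly $C^D(1+M_{u_0})^{(m-1)/2}\le n^C$. Four kinds of factor remain.

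*Supermartingales.* Each of $U_{u_0}$, $\prod_{\partial}U_v$ and $\prod_{\partial}V_v$ has mean at most one. There are at most $Dm^D$ paths. By Markov's inequality and a union bound, all these variables are at most $n^C$ simultaneously, with probability tending to one.

*Exponential factors.* Since $S_{u_0}\le1$, on $\mathcal E$ we have
$$\sum_{v\in\partial}M_v\rho^{2|v|}\le M_{u_0}\rho^{2|u_0|}\le C\log n.$$

*Frequent nodes of $\partial$.* Each contributes $(\log n)^CM_v^{-(m-1)/2}\le1$.

*Other nodes of $\partial$.* Each contributes $(1+M_v)^{(m-1)/2}$, and its parent $u$ has $n\mu(u)\le\ell/\kappa$. Only $O(\log\ell)$ nodes of the path have $1\le n\mu(u)\le\ell/\kappa$. Their children contribute $\exp\{O(\log^2\ell)\}=n^{o(1)}$ in total. All remaining nodes of $\partial$ lie below a single node with $n\mu(u)<1$, so on $\mathcal E$ their counts sum to at most $C\log n$. Since $1+M_v\le e^{M_v}$, they contribute at most $n^C$.

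Multiplying these bounds proves the lemma. $\square$
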